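# WHAT PERMUTATION SYMMETRY SAVES: A DETERMINANT FORMULA FOR THE LATENT PRIOR OF VQ-VAES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The permutation symmetric supersample setting for vector-quantized VAEs replaces an i.i.d. prior on the latent codes by the average of the posterior over all orderings of the data. The resulting conditional mutual information (CMI) has been regarded as hard to evaluate. We ask how many nats this prior saves over the best i.i.d. prior. We determine the saving up to universal constant factors, for every encoder, every sample size and every latent space. It has the order of $-\log\det(I-M^2)$, where $M$ is an explicit diagonal rescaling of the centered matrix of overlaps between posteriors. Thus the CMI equals the empirical KL term minus a correction whose order can be computed from pairs of data points. Earlier spectral bounds for permutation mixtures can be too large by a polynomial factor, and no function of the overlap spectrum alone gives the right order. We also determine how large a batch of generated samples must be before it can be told apart from a batch of reconstructions. A further consequence is the order of the relative entropy in multivariate Poisson approximation, with constants independent of the dimension.

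## 1 INTRODUCTION

Information-theoretic generalization bounds for encoder–decoder models charge the encoder for the Kullback–Leibler (KL) divergence between its posterior over latent codes and a prior. With an i.i.d. prior, this charge is the empirical KL term of variational inference, which typically grows linearly with the sample size.

The manuscript *Information-theoretic generalization analysis for vector-quantized VAEs*, cited below as [VQ], proposes a different prior (see also Futami & Fujisawa, 2025). It averages the posterior over all permutations of a supersample. The CMI obtained in this way involves a mixture of $(2n)!$ distributions, and its estimation is left there as an open problem.

The permutation prior is the best exchangeable prior, just as the aggregated posterior gives the best i.i.d. prior. The difference between their charges is therefore everything that can be gained by passing from independence to exchangeability. How large is this difference, and which property of the encoder controls it? We answer both questions without assumptions on the encoder.

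### 1.1 RELATED WORK

Supersample CMI was introduced by Steinke & Zakynthinou (2020). Grünwald et al. (2021) connected it with almost exchangeable priors, and Lu et al. (2026) study more general supersample designs. Sefidgaran et al. (2023) placed symmetric priors on latent variables, and [VQ] builds on their approach. These works bound generalization errors by divergences. Our subject is the size of one such divergence.

The closest mathematical work concerns permutation mixtures. Han & Niles-Weed (2024) expressed the $\chi^2$ divergence between a permutation mixture and its i.i.d. counterpart through the permanent of an overlap matrix. They bounded this permanent using a complex Gaussian representation. Liang & Han (2025) related the spectrum of that matrix to the geometry of the channel and obtained sharp worst-case results over families of distributions. We use both the permanent identity and the Gaussian representation. Determinants also appear in the asymptotic approximation of permanents by McCullagh (2014).

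Noiseless permutation mixtures are the subject of finite de Finetti theorems (Stam, 1978; Diaconis & Freedman, 1980). For Poisson approximation of a sum of Bernoulli variables, Bobkov et al. (2019) determined the relative entropy up to universal constants. We know of no comparable formula for an arbitrary permutation mixture.

### 1.2 OUR CONTRIBUTIONS

We first show that the saving is at least one quarter of the squared Frobenius norm of the centered overlap matrix. The constant is optimal, and the order is correct whenever that matrix has operator norm at most $1/2$ (Theorem 1). Our main result removes this restriction and gives a determinant formula for all encoders, including deterministic ones (Theorem 2). This evaluates the CMI of [VQ] (Corollary 1). We then derive consequences for generated batches (Theorem 3) and code usage counts (Corollary 2).

## 2 PRELIMINARIES

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. PSD means real symmetric positive semidefinite. The notation $a\asymp b$ means $cb\le a\le Cb$ with universal constants $c,C>0$.

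### 2.1 SETTINGS OF THE LATENT VARIABLE MODEL

Fix a codebook $\mathbf e$, encoder parameters $\phi$, and points $\tilde X_1,\dots,\tilde X_N$, where $N\ge2$. In the supersample setting, $N=2n$. Define
$$p_i=q(\,\cdot\mid \mathbf e,\phi,\tilde X_i),\qquad \bar p=\frac1N\sum_{i=1}^Np_i,\qquad \hat I=\frac1N\sum_{i=1}^N\mathrm{KL}(p_i\|\bar p).$$
For a VQ-VAE, $p_i$ is a point mass or a softmax distribution on $K$ codes. Our results allow arbitrary probability measures on a common measurable space, so they also cover continuous latent variables.

### 2.2 THE TWO PRIORS

Let $\mathbf T$ be a uniform permutation of $[N]=\{1,\dots,N\}$. The posterior of the codes $(J_1,\dots,J_N)$ and the two priors are
$$\mathbf Q_{\mathbf T}=\bigotimes_{m=1}^Np_{T_m},\qquad \mathbf P_{\rm sym}=\mathbb E_{\mathbf T}\mathbf Q_{\mathbf T},\qquad \mathbf P_{\rm iid}=\bar p^{\otimes N}.$$
The CMI in Eq. (7) of [VQ] is $\mathrm{CMI}=\mathbb E\,\mathrm{KL}(\mathbf Q_{\mathbf T}\|\mathbf P_{\rm sym})$. Here the expectation also runs over the supersample and the learned parameters.

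For any exchangeable prior $\mathbf P$ and every value of $\mathbf T$,
$$\mathrm{KL}(\mathbf Q_{\mathbf T}\|\mathbf P)=\mathrm{KL}(\mathbf Q_{\mathbf T}\|\mathbf P_{\rm sym})+\mathrm{KL}(\mathbf P_{\rm sym}\|\mathbf P).$$
Indeed, $\log(d\mathbf P_{\rm sym}/d\mathbf P)$ is a symmetric function, so it has the same mean under $\mathbf Q_{\mathbf T}$ and $\mathbf P_{\rm sym}$. Taking $\mathbf P=\mathbf P_{\rm iid}$ gives
$$\mathrm{KL}(\mathbf Q_{\mathbf T}\|\mathbf P_{\rm sym})=N\hat I-\Gamma,\qquad \Gamma:=\mathrm{KL}(\mathbf P_{\rm sym}\|\mathbf P_{\rm iid}).\tag{1}$$
We call $\Gamma$ the **saving**. We also use the Rényi divergence $\Gamma_2=\log(1+\chi^2(\mathbf P_{\rm sym}\|\mathbf P_{\rm iid}))$, which is at least $\Gamma$ by Jensen's inequality.

## 3 THE SAVING OF THE PERMUTATION SYMMETRIC PRIOR

Put $\mu=\sum_ip_i$ and $w_i=dp_i/d\mu$. The probability vector $w(j)=(w_i(j))_{i\le N}$ is the posterior over data points given the code $j$. Define
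$$A=\int ww^\top d\mu,\qquad B=A-\frac{\mathbf 1\mathbf 1^\top}{N},\qquad \Phi=\|B\|_F^2.$$
For a finite codebook, $A_{ii'}=\sum_jp_i(j)p_{i'}(j)/\mu(j)$. The **overlap matrix** $A$ is PSD and doubly stochastic. Hence $0\preceq B\preceq I$, $B\mathbf 1=0$ and $\Phi\le N-1$. With $K$ codes, also $\Phi\le\operatorname{rank}B\le K-1$.

### 3.1 THE SAVING FOR NOISY ENCODERS

Our first result is proved in Appendix C.

**Theorem 1.** *Every encoder satisfies $\Gamma\ge\Phi/4$, and no larger universal constant is possible. If $\|B\|\le1/2$, then $\Gamma\le\Gamma_2\le3000\,\Phi$.*

Under $\mathbf P_{\rm sym}$, the $\chi^2$ information between two codes is exactly $\Phi/(N-1)^2$. For a noisy encoder, the dependence within one pair therefore determines the order of the dependence among all $N$ codes.

### 3.2 THE SAVING FOR ARBITRARY ENCODERS

An eigenvalue of $B$ near one corresponds to a feature of the data that the code reveals almost exactly. Such a feature contributes a logarithm, which is cut off according to the number of points that carry the feature. The following rescaling supplies the cutoff:
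$$D=\operatorname{diag}\big((B^2)_{11},\dots,(B^2)_{NN}\big),\qquad M=(I+D)^{-1/2}B(I+D)^{-1/2},$$
$$\Psi=\Psi(B)=-\log\det(I-M^2).\tag{2}$$
This is finite for every $0\preceq B\preceq I$ (Appendix A). Our main result is proved in Appendix D.

**Theorem 2.** *For every $N\ge2$ and all probability measures $p_1,\dots,p_N$,*
$$\frac{\Psi}{1300}\le\Gamma\le\Gamma_2\le12000\,\Psi.$$

With $K$ codes, $\Psi$ can be computed in $O(N^2K+N^3)$ arithmetic operations.

**Corollary 1.** *For every learning algorithm and data distribution, the CMI of [VQ] satisfies*
$$2n\,\mathbb E\hat I-\mathrm{CMI}\asymp\mathbb E\Psi.$$
*Moreover, $\Phi/4\le\Psi\le30\,\Phi\log\frac{eN}{1+\Phi}$ for every encoder.*

**Dependency on sample size:** For a fixed codebook size, $\mathrm{CMI}/n=2\mathbb E\hat I-O(\log n/n)$. The empirical KL term is thus still present, and $\mathrm{CMI}/n$ vanishes only if $\mathbb E\hat I$ does.

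In particular, the $O(\log n)$ estimate stated in [VQ] for encoders of finite Natarajan dimension does not hold for its Eq. (7). A frozen deterministic encoder with two equally likely codes has $\mathrm{CMI}=(2\log2+o(1))n$. The counting argument behind that estimate applies to codes listed in the original order of the supersample, whereas Eq. (7) lists them in the permuted order.

**Relation to permanents:** One has $e^{\Gamma_2}=N^N\operatorname{per}(A)/N!$. Every doubly stochastic matrix of the form $\sum_jc_jc_j^\top$ with nonnegative vectors $c_j$ is an overlap matrix: take $p_i(j)=c_j(i)\,\mathbf 1^\top c_j$. For all such matrices, Theorem 2 gives the order of the logarithmic excess of the permanent over the van der Waerden minimum.

### 3.3 COMPARISON WITH EXISTING BOUNDS

The method of types gives $\Gamma\le(K-1)\log(N+1)$. The entropy subadditivity inequality of Bristiel & Caputo (2021), applied to the law of $\mathbf T$ given the codes, gives $\Gamma\le N\hat I/\log N$. These facts already identify the leading term in Eq. (1), but they do not give the order of the saving.

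The spectral bound of Han & Niles-Weed (2024) is $\Gamma_2\le-\log\det(I-B)$. Its right-hand side is at least $\operatorname{tr}B$, and it is infinite for every nonconstant deterministic encoder. When a fixed list of distributions with $\|B\|<1$ is replicated infinitely often, $\Gamma_2$ tends to $-\frac12\log\det(I-B^2)$. This limit underlies the worst-case lower bounds of Liang & Han (2025).

Theorem 2 goes beyond these results in three ways. Small eigenvalues enter quadratically at every finite $N$. No spectral gap is needed. The matching lower bound holds for each individual list $p_1,\dots,p_N$, and already for the KL divergence. Section 5 shows that the first two improvements change the order of the answer.

## 4 CONSEQUENCES FOR DATA GENERATION AND CODE USAGE

Consider two batches of $m$ codes. The first encodes $m$ distinct, randomly chosen data points, so its law is the $m$-coordinate marginal $\mathbf P^{(m)}_{\rm sym}$. The second is generated from the aggregated posterior and has law $\bar p^{\otimes m}$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Both results of this section are proved in Appendix E.

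**Theorem 3.** *Let $x_m=(m/N)^2\Phi$. For $2\le m\le N$,*
$$H^2\big(\mathbf P^{(m)}_{\rm sym},\bar p^{\otimes m}\big)\asymp\min\{1,x_m\}.$$
*For $2\le m\le N/2$, also $\mathrm{KL}(\mathbf P^{(m)}_{\rm sym}\|\bar p^{\otimes m})\asymp x_m$.*

Generated samples are therefore indistinguishable from reconstructions when $m\ll N/\sqrt\Phi$, whatever the decoder. If the decoder is injective on a finite codebook, they can be distinguished with constant advantage once $m$ reaches this scale. Taking $m=N$ shows that the two priors merge in total variation **if and only if** $\Phi\to0$.

**Corollary 2.** *Let $J_1,\dots,J_L$ be independent, with laws $p_i$ on $\{0,1,\dots,K\}$. Let $Y_k=\#\{i:J_i=k\}$ have mean $\mu(k)>0$ for $k\in[K]$, and put $A^\circ_{ii'}=\sum_{k=1}^Kp_i(k)p_{i'}(k)/\mu(k)$. Then*
$$\mathrm{KL}\Big(\mathrm{Law}(Y_1,\dots,Y_K)\,\Big\|\bigotimes_{k=1}^K\mathrm{Poisson}(\mu(k))\Big)\asymp\Psi(A^\circ).$$

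Bobkov et al. (2019) determined this order for $K=1$. The constants here do not depend on $K$.

## 5 EXAMPLES

**A softmax quantizer.** Let the codebook be a regular simplex with $N$ vertices and unit edges, and let the encoder send $\tilde X_i$ to $e_i$. Use $p_i(j)\propto\exp(-\beta|e_i-e_j|^2)$. Then
$$B=\varepsilon^2\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big),\qquad \varepsilon=\frac{e^\beta-1}{e^\beta+N-1}.$$
Take $\beta=\alpha\log N$ with fixed $\alpha\in(0,1)$ and $N$ large. Theorem 1 gives $\Gamma\asymp N^{4\alpha-3}$, whereas $-\log\det(I-B)\sim N^{2\alpha-1}$. For $1/2<\alpha<3/4$, the saving tends to zero while the earlier bound diverges polynomially.

**Two hard quantizers.** For a deterministic encoder with nonempty cells of sizes $n_1,\dots,n_K$, the prior $\mathbf P_{\rm sym}$ is uniform on one type class. Hence
$$\Gamma=\sum_k\log\frac{n_k!\,e^{n_k}}{n_k^{n_k}}-\log\frac{N!\,e^N}{N^N}.$$
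Let $N=K^2$. Equal cells give $\Gamma\asymp K\log K$, while $K-1$ singletons and one large cell give $\Gamma\asymp K$. In both cases $B$ is a projection of rank $K-1$. No function of $N$ and the spectrum of $B$ can therefore replace $\Psi$.

## 6 CONCLUSION AND LIMITATIONS

Up to universal constants, the advantage of the permutation symmetric prior over the best i.i.d. prior is a log-determinant built from pairwise overlaps. Apart from the factor $1/4$ in Theorem 1, our constants are not optimized, and they are too large for an accurate numerical estimate of the saving. Our results concern the CMI term itself. They do not imply that an encoder with a large CMI generalizes poorly.

## A AUXILIARY DEFINITIONS AND LEMMAS

**The matrix $M$.** Let $0\preceq B\preceq I$ and $R=(I+D)^{-1/2}$, so that $M=RBR$ and $0\preceq M\preceq I$. Suppose $Mx=x$. Then $u=Rx$ satisfies $u^\top Bu=u^\top(I+D)u$, which forces $Bu=u$ and $Du=0$. If $D_{ii}=0$, row $i$ of $B$ vanishes, so $u_i=0$. Hence $u=0$, and $\|M\|<1$.

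Since $0\le D_{ii}\le1$, we have $|B_{ii'}|/2\le|M_{ii'}|\le|B_{ii'}|$. Consequently,
$$\operatorname{tr}D=\Phi,\qquad \|M\|_F^2\le\Phi\le4\|M\|_F^2\le4\Psi.\tag{3}$$

**Sampling without replacement.** Maclaurin's inequality states that for $y_i\ge0$,
$$\mathbb E\prod_{l\le m}y_{T_l}\le\Big(\frac1N\sum_iy_i\Big)^m.\tag{4}$$
For a bounded vector-valued function $g$, write $g_i=\int g\,dp_i$ and $\bar g=\int g\,d\bar p$. Because $\sum_i(g_i-\bar g)=0$, under $\mathbf P_{\rm sym}$ we have
$$\mathbb E\langle g(J_1)-\bar g,\,g(J_2)-\bar g\rangle=-\frac{\sum_i|g_i-\bar g|^2}{N(N-1)}.\tag{5}$$

**Information increments.** Put $I_m=I(J_{m+1};J_{\le m})$ under $\mathbf P_{\rm sym}$. The chain rule gives
$$\mathrm{KL}(\mathbf P_{\rm sym}^{(m)}\|\bar p^{\otimes m})=\sum_{l=1}^{m-1}I_l.$$
For bounded $f$, the Donsker–Varadhan inequality, applied conditionally on $J_{m+1}$, gives
$$I_m\ge\mathbb Ef(J_{m+1},J_{\le m})-\int\log\mathbb Ee^{f(j,J_{\le m})}\,\bar p(dj).\tag{6}$$

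**Gaussian facts.** For PSD $C$, let $\mathcal{CN}(0,C)$ be the law of $C^{1/2}(Z_1+\mathrm iZ_2)/\sqrt2$, where $Z_1,Z_2$ are independent standard Gaussian vectors. If $b\sim\mathcal{CN}(0,C)$, Wick's formula gives $\operatorname{per}(C)=\mathbb E\prod_i|b_i|^2$. For Lipschitz $f,g:\mathbb C\to\mathbb R$, the Gaussian interpolation formula for covariances gives
$$|\operatorname{Cov}(f(b_i),g(b_k))|\le\tfrac12|C_{ik}|\operatorname{Lip}(f)\operatorname{Lip}(g).\tag{7}$$

For any PSD $B$ with $B\mathbf 1=0$, define
$$G(B)=\frac{N^N}{N!}\operatorname{per}\Big(\frac{\mathbf 1\mathbf 1^\top}N+B\Big).$$
The next lemma follows the expansion of Han & Niles-Weed (2024).

**Lemma 1.** *For $t\in[0,1]$, $G(tB)-1\le t^2(G(B)-1)$. If $B$ comes from an encoder, then*
$$1+\chi^2(\mathbf P^{(m)}_{\rm sym}\|\bar p^{\otimes m})\le G(mB/N),$$
*with equality for $m=N$.*

*Proof.* Let $\mathbf T'$ be an independent copy of $\mathbf T$, and put $s_\ell=\mathbb E\prod_{l\le\ell}NB_{T_lT'_l}$. Then $s_0=1$ and $s_1=0$. Each $s_\ell$ is nonnegative, being a value of the quadratic form of $(NB)^{\otimes\ell}$. Expanding the product gives
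$$G(tB)=\mathbb E\prod_{l\le N}(1+tNB_{T_lT'_l})=\sum_\ell\binom N\ell t^\ell s_\ell,$$
which proves the first claim.

The density of $\mathbf P_{\rm sym}^{(m)}$ with respect to $\bar p^{\otimes m}$ is $\mathbb E_{\mathbf T}\prod_{l\le m}Nw_{T_l}(j_l)$. Its second moment is $\mathbb E\prod_{l\le m}NA_{T_lT'_l}=\sum_\ell\binom m\ell s_\ell$. Now use $\binom m\ell\le(m/N)^\ell\binom N\ell$. ∎

The following is a standard consequence of the transportation inequality of Talagrand (1996): $W_2^2(\nu,\gamma)\le2\mathrm{KL}(\nu\|\gamma)$ for the standard Gaussian measure $\gamma$.

**Lemma 2.** *If $Z\sim\gamma$ and $\nabla F$ is $\frac12$-Lipschitz, then*
$$\log\mathbb Ee^{-F(Z)}\le-\mathbb EF(Z)+\mathbb E|\nabla F(Z)|^2.$$

*Proof.* Let $\nu\propto e^{-F}\gamma$, and couple $Y\sim\nu$ optimally with $Z$. Then
$$\log\mathbb Ee^{-F(Z)}=-\mathbb EF(Y)-\mathrm{KL}(\nu\|\gamma)\le-\mathbb E\big[F(Y)+\tfrac12|Y-Z|^2\big].$$
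By smoothness, the expression in brackets is at least
$$F(Z)+\langle\nabla F(Z),Y-Z\rangle+\tfrac14|Y-Z|^2\ge F(Z)-|\nabla F(Z)|^2.\qquad∎$$

## B AN UPPER BOUND FOR PERMANENTS

Applying $y\le e^{y-1}$ in Wick's formula costs a trace. We keep the deficit in this inequality and show that it cancels the trace.

**Lemma 3.** *Let $L$ be PSD with $\|L\|\le1/51$. Let $a\in\mathbb C^N$ satisfy $La=0$, and let $b\sim\mathcal{CN}(0,L)$. Then*
$$\mathbb E\prod_i|a_i+b_i|^2\le\exp\big(|a|^2-N+70\|L\|_F^2\big).$$

*Proof.* **Step 1: a smooth deficit.** On $\mathbb C=\mathbb R^2$, define
$$v(z)=\begin{cases}|z|^2-1-\log|z|^2,&|z|^2\ge1/2,\\ \log2-|z|^2,&|z|^2\le1/2.\end{cases}$$
The second branch is the tangent of the convex function $y-1-\log y$ at $y=1/2$. Thus $v$ is $C^1$ and nonnegative, and
$$|z|^2\le e^{|z|^2-1-v(z)}.\tag{8}$$
The Hessian eigenvalues are $2\pm2/|z|^2$ outside the disc $|z|^2\le1/2$, and both equal $-2$ inside it. Hence $\nabla v$ is $6$-Lipschitz, and the Laplacian is $4$ outside and $-4$ inside.

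Let $v_t(z)=\mathbb Ev(z+\sqrt t\,\xi)$ with $\xi\sim\mathcal{CN}(0,1)$. The heat equation gives
$$\partial_tv_t(z)=1-2\Pr\big(|z+\sqrt t\,\xi|^2<1/2\big).$$
We claim that $v_t(z)\ge t-49t^2$ for all $z$ and all $t\le1/50$.

- If $|z|\ge0.85$, the distance from $z$ to the disc exceeds $1/7$. By Markov's inequality, the probability above is at most $49t$. Integrating gives the claim.
- If $|z|<0.85$, then $v(z)\ge v(0.85)>0.04$. Hence $v_t(z)\ge0.04-t\ge t$.

A nonnegative function $f$ with $6$-Lipschitz gradient satisfies $|\nabla f|^2\le12f$. Therefore
$$|\nabla v_t|^2\le12\,(v_t-t+49t^2)\qquad(t\le1/50).\tag{9}$$

**Step 2: the exponential moment of the deficit.** Put $C=L(I-L)^{-1}$, so that $\|C\|\le1/50$, and let $t_i=C_{ii}$. Let $b'\sim\mathcal{CN}(0,C)$. Regard $F=\sum_iv(a_i+b'_i)$ as a function of the underlying standard Gaussian vector in $\mathbb R^{2N}$. Its gradient is $3\|C\|$-Lipschitz, and
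$$|\nabla F|^2=\frac12\sum_{i,k}C_{ik}\langle\nabla v(a_i+b'_i),\nabla v(a_k+b'_k)\rangle.$$
The expectation of each inner product is the inner product of the means plus two covariances. By Eq. (7), each covariance is at most $18|C_{ik}|$ in absolute value. Using Eq. (9) and $6\|C\|\le1$,
$$\begin{aligned}\mathbb E|\nabla F|^2&\le\frac{\|C\|}2\sum_i|\nabla v_{t_i}(a_i)|^2+18\|C\|_F^2\\&\le\sum_i\big(v_{t_i}(a_i)-t_i+49t_i^2\big)+18\|C\|_F^2.\end{aligned}$$
Since $\mathbb EF=\sum_iv_{t_i}(a_i)$, Lemma 2 yields
$$\log\mathbb Ee^{-F}\le-\operatorname{tr}C+67\|C\|_F^2.$$

**Step 3: cancellation.** The condition $La=0$ gives $|a+b|^2=|a|^2+|b|^2$. Weighting $\mathcal{CN}(0,L)$ by $e^{|b|^2}$ produces $\det(I-L)^{-1}$ times $\mathcal{CN}(0,C)$. By Eq. (8),
$$\mathbb E\prod_i|a_i+b_i|^2\le e^{|a|^2-N}\det(I-L)^{-1}\,\mathbb Ee^{-F}.$$
Finally, $\det(I-L)^{-1}\le e^{\operatorname{tr}C}$ and $67\|C\|_F^2\le67(51/50)^2\|L\|_F^2\le70\|L\|_F^2$. ∎

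**Lemma 4.** *If an $N\times N$ PSD matrix $S$ has eigenvalues $1\ge\sigma_1\ge\sigma_2\ge\cdots$ with $\sigma_2<1$, then*
$$\frac{N^N}{N!}\operatorname{per}(S)\le2\prod_{k\ge2}(1-\sigma_k^2)^{-630}.$$

*Proof.* Let $\mathcal H=\{k\ge2:\sigma_k>1/153\}$. Let $L$ be the part of the spectral decomposition of $S$ with indices outside $\{1\}\cup\mathcal H$. Take independent $a\sim\mathcal{CN}(0,S-L)$ and $b\sim\mathcal{CN}(0,L)$, so that $\operatorname{per}(S)=\mathbb E\prod_i|a_i+b_i|^2$.

Condition on $a$ and set $\tau=\max\{|a|^2/N,1/3\}$. Lemma 3 applies to $a/\sqrt\tau$ and $L/\tau$, and gives
$$\mathbb E_b\prod_i|a_i+b_i|^2\le\tau^Ne^{630\|L\|_F^2}\le\Big(\frac{|a|^{2N}}{N^N}+3^{-N}\Big)e^{630\|L\|_F^2}.$$
The variable $|a|^2$ is a sum of independent exponential variables with means $\sigma_k$, $k\in\{1\}\cup\mathcal H$. Summing over multi-indices $\alpha$ on this set and using $\sigma_1\le1$,
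$$\mathbb E|a|^{2N}=N!\sum_{\sum_k\alpha_k=N}\ \prod_k\sigma_k^{\alpha_k}\le N!\prod_{k\in\mathcal H}(1-\sigma_k)^{-1}.$$
Since $3^{-N}\le N!/N^N$, we obtain
$$\frac{N^N}{N!}\operatorname{per}(S)\le2e^{630\|L\|_F^2}\prod_{k\in\mathcal H}(1-\sigma_k)^{-1}.$$
To finish, use $\sigma^2\le-\log(1-\sigma^2)$ for the eigenvalues of $L$. For $\sigma>1/153$, use
$$-\log(1-\sigma)\le-\log(1-\sigma^2)+\sigma\le-154\log(1-\sigma^2).\qquad∎$$

**Lemma 5.** *If $B$ is PSD, $B\mathbf 1=0$ and $\|B\|\le1/2$, then $\log G(B)\le3000\|B\|_F^2$.*

*Proof.* Write $\Phi=\|B\|_F^2$. Lemma 4 gives $G(B)\le2\det(I-B^2)^{-630}$. If $\Phi\ge10^{-3}$, then $\log G(B)\le\log2+1260\Phi\le3000\Phi$.

If $0<\Phi<10^{-3}$, write $B=tB'$ with $\|B'\|_F^2=10^{-3}$. Then $G(B')\le2(1-10^{-3})^{-630}\le4$. Lemma 1 gives $G(B)-1\le3t^2=3000\Phi$. Finally, $G(0)=1$. ∎

## C PROOF OF THEOREM 1

The upper bound follows from Lemmas 1 and 5. For the lower bound, put
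$$\kappa(j,j')=\Big\langle w(j)-\frac{\mathbf 1}N,\ w(j')-\frac{\mathbf 1}N\Big\rangle=\langle w(j),w(j')\rangle-\frac1N\ge-\frac1N.$$
Under $\bar p$, the vector $w$ has mean $\mathbf 1/N$ and covariance $B/N$. Also, $\int(w-\mathbf 1/N)\,dp_i$ is row $i$ of $B$. Together with Eq. (5), these facts give
$$\int\kappa(j,\cdot)\,d\bar p=0,\qquad\iint\kappa^2\,d\bar p\,d\bar p=\frac\Phi{N^2},\qquad\mathbb E\kappa(J_1,J_2)=-\frac{\Phi}{N(N-1)}.$$

Use $f(j,J_{\le m})=-\sum_{l\le m}\kappa(j,J_l)$ in Eq. (6). The first term there equals $m\Phi/(N(N-1))$. The function $(e^y-1-y)/y^2$ is increasing, and it is at most $1/(2(1-y))$ on $(0,1)$. Thus $e^y\le1+y+\frac N{2(N-1)}y^2$ for $y\le1/N$. By Eq. (4),
$$\log\mathbb Ee^{f(j,J_{\le m})}\le m\log\int e^{-\kappa(j,\cdot)}d\bar p\le\frac{mN}{2(N-1)}\int\kappa(j,\cdot)^2d\bar p.$$
It follows that $I_m\ge m\Phi/(2N(N-1))$, and therefore
$$\mathrm{KL}(\mathbf P_{\rm sym}^{(m)}\|\bar p^{\otimes m})\ge\frac{m(m-1)}{4N(N-1)}\,\Phi.\tag{10}$$
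Taking $m=N$ gives $\Gamma\ge\Phi/4$.

For optimality, note that the pair $(J_1,J_2)$ has density $1-N\kappa/(N-1)$ with respect to $\bar p^{\otimes2}$. In the notation of Lemma 1,
$$s_2=\chi^2(\mathbf P^{(2)}_{\rm sym}\|\bar p^{\otimes2})=\frac{\Phi}{(N-1)^2}.\tag{11}$$
Fix an even $N$. Let half of the $p_i$ be Bernoulli$((1+\varepsilon)/2)$ and the rest Bernoulli$((1-\varepsilon)/2)$. Then $B$ is $\varepsilon^2$ times a fixed projection of rank one. As $\varepsilon\to0$, the density $d\mathbf P_{\rm sym}/d\mathbf P_{\rm iid}$ tends to one uniformly. Hence
$$\Gamma\sim\frac12\chi^2(\mathbf P_{\rm sym}\|\mathbf P_{\rm iid})\sim\frac12\binom N2s_2=\frac{N}{4(N-1)}\Phi.$$
Letting $N\to\infty$ shows that $1/4$ is optimal. ∎

## D PROOF OF THEOREM 2

Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the eigenvalues of $M$, and put $d(s)=\#\{k:\lambda_k\ge1-s\}$.

### D.1 THE UPPER BOUND

The matrix $S=RAR$ has norm at most one and equals $M$ plus a PSD matrix of rank one. By interlacing, its eigenvalues satisfy $\sigma_{k+1}\le\lambda_k$. Moreover,
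$$\operatorname{per}(A)=\operatorname{per}(S)\prod_i(1+D_{ii})\le e^\Phi\operatorname{per}(S).$$
Lemma 4 gives $\Gamma_2\le\log2+\Phi+630\Psi$. If $\Phi\ge1/4$, this is at most $4\Phi+630\Psi\le646\Psi$ by Eq. (3). If $\Phi<1/4$, then $\|B\|<1/2$, and Theorem 1 gives $\Gamma_2\le3000\Phi\le12000\Psi$.

### D.2 A BOUNDED FEATURE OF THE CODE

We turn eigenvalues near one into a bounded feature of the code that is nearly determined by the data point. Radial projection of a spectral embedding also appears in the work of Lee et al. (2014) on higher-order Cheeger inequalities. Here the matrix $D$ controls the loss from truncation.

**Lemma 6.** *Let $0<s\le1/256$ and $d=d(s)\ge1$. There is an $\mathbb R^d$-valued function $g$ of the code such that*
$$|g|^2\le128s,\qquad\int gg^\top d\mu\preceq I,\qquad\operatorname{tr}\Lambda\le sd,\qquad\frac d2\le\operatorname{tr}\Sigma\le d,$$
*where $\Lambda=\sum_i\operatorname{Cov}_{p_i}(g)$ and $\Sigma=\sum_i(g_i-\bar g)(g_i-\bar g)^\top$.*

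*Proof.* Let $x$ lie in the span of the top $d$ eigenvectors of $M$, and put $u=Rx$. Then $u^\top Bu\ge(1-s)u^\top(I+D)u$, that is,
$$u^\top(I-B)u+(1-s)u^\top Du\le s|u|^2.$$
Let the columns of $U\in\mathbb R^{N\times d}$ be an orthonormal basis of the space of these vectors $u$, and denote the rows of $U$ by $U_i$. Summing over the columns gives
$$\operatorname{tr}U^\top(I-B)U\le sd,\qquad\sum_iD_{ii}|U_i|^2\le2sd.\tag{12}$$

Define $h=U^\top(w-\mathbf 1/N)$. Then $\bar h=0$, $\int hh^\top d\mu=U^\top BU\preceq I$, and $h_i=(BU)_i$. Since $\|U\|=1$, we have $|h_i|^2\le D_{ii}$. Combine Eq. (12) with $B-B^2\preceq I-B$, $(I-B)^2\preceq I-B$ and $B^2\succeq2B-I$. This gives, respectively,
$$\sum_i\int|h-h_i|^2dp_i\le sd,\qquad\sum_i|h_i-U_i|^2\le sd,\qquad\sum_i|h_i|^2\ge(1-2s)d.\tag{13}$$

Let $g$ be the nearest-point projection of $h$ onto the ball of radius $\sqrt{128s}$ centered at zero. This projection multiplies each vector by a scalar in $[0,1]$, so $\int gg^\top d\mu\preceq I$. In particular, $\operatorname{tr}\Sigma\le\int|g|^2d\mu\le d$. The projection is $1$-Lipschitz and so does not increase total variance. Thus $\operatorname{tr}\Lambda\le sd$.

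The mean $h_i$ can lie outside the ball only for $i\in\mathcal B=\{i:D_{ii}>128s\}$. By Eq. (12), $\sum_{i\in\mathcal B}|U_i|^2\le d/64$. For every $i$, we have the pointwise bound $|h-g|\le|h-h_i|+|h_i|\mathbb 1_{i\in\mathcal B}$. Minkowski's inequality and Eq. (13) yield
$$\|h-g\|_{L^2(\mu)}\le\sqrt{sd}+\Big(\sum_{i\in\mathcal B}|h_i|^2\Big)^{1/2}\le2\sqrt{sd}+\frac{\sqrt d}8\le\frac{\sqrt d}4.$$
The linear map $g\mapsto(g_i-\bar g)_i$ is a contraction from $L^2(\mu)$ to $\ell^2$. Therefore
$$\sqrt{\operatorname{tr}\Sigma}\ge\sqrt{(1-2s)d}-\frac{\sqrt d}4\ge\sqrt{d/2}.\qquad∎$$

The lemma implies $d/2\le\int|g|^2d\mu\le128sN$. So $d(s)\le256sN$, and this is trivially true for $s>1/256$ as well. Taking $s=1-\lambda_k$ gives
$$1-\lambda_k\ge\frac{k}{256N}.\tag{14}$$

### D.3 THE LOWER BOUND

Let $r$ be an integer with $1\le r\le N/256$. Put $s=r/N$, $m=N-r$ and $d=d(s)$. We claim that
$$I_{N-r}\ge\frac{d(r/N)}{1100\,r}.\tag{15}$$
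We may assume $d\ge1$. Take $g$ from Lemma 6, set $\theta=1/(256s)$, and use Eq. (6) with
$$f(j,J_{\le m})=-\theta\Big\langle g(j),\sum_{l\le m}(g(J_l)-\bar g)\Big\rangle.$$
By Eq. (5), the first term of Eq. (6) is $\theta m\operatorname{tr}\Sigma/(N(N-1))\ge\theta d/(4N)$.

For the second term, fix $j$ and write $x=g(j)$. Since $\sum_{l\le N}(g_{T_l}-\bar g)=0$,
$$f(j,J_{\le m})=-\theta\sum_{l\le m}\langle x,g(J_l)-g_{T_l}\rangle+\theta\sum_{l>m}\langle x,g_{T_l}-\bar g\rangle.$$
Each summand, including its factor $\theta$, has absolute value at most $2\theta\cdot128s=1$. We use $e^y\le1+y+y^2$ for $|y|\le1$.

Given $\mathbf T$, the first sum has independent centered terms. Its conditional exponential moment is therefore at most $\exp(\theta^2x^\top\Lambda x)$, for every $\mathbf T$. The second sum depends only on $\mathbf T$ and has $r$ terms. By Eq. (4), its exponential moment is at most $\exp(\theta^2s\,x^\top\Sigma x)$.

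Since $\int gg^\top d\bar p\preceq I/N$, we obtain
$$\int\log\mathbb Ee^{f(j,J_{\le m})}\,\bar p(dj)\le\frac{\theta^2}N\operatorname{tr}(\Lambda+s\Sigma)\le\frac{2\theta^2sd}N=\frac{\theta d}{128N}.$$
Hence $I_m\ge\frac{31}{128}\cdot\frac{d}{256r}$, which proves Eq. (15).

Now put $\varepsilon_k=1-\lambda_k$. Summing Eq. (15) over $r$ gives
$$1100\,\Gamma\ge\sum_k\ \sum_{N\varepsilon_k\le r\le N/256}\frac1r.$$
By Eq. (14), $\lceil N\varepsilon_k\rceil\le257N\varepsilon_k$. Each inner sum, even an empty one, is therefore at least
$$\log\frac{N/256}{\lceil N\varepsilon_k\rceil}\ge\log\frac1{\varepsilon_k}-12.$$
By Eq. (3), at most $4\Phi$ eigenvalues exceed $1/2$, and the others contribute at most $2\Phi$ to $\Psi$. Keeping only the inner sums with $\lambda_k>1/2$ and using Theorem 1,
$$\Psi\le2\Phi+\sum_{\lambda_k>1/2}\log\frac1{\varepsilon_k}\le50\Phi+1100\,\Gamma\le1300\,\Gamma.\qquad∎\tag{16}$$

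### D.4 PROOF OF COROLLARY 1

Eq. (1) and Theorem 2 hold for every value of the supersample, the parameters and $\mathbf T$. Taking expectations proves the first statement. The lower bound on $\Psi$ is Eq. (3).

Let $k_0\le4\Phi$ be the number of eigenvalues of $M$ above $1/2$. If $k_0=0$, then $\Psi\le2\Phi$. Otherwise $\Phi\ge1/4$, and Eqs. (14) and (16) give
$$\Psi\le2\Phi+k_0\log\frac{256eN}{k_0}\le2\Phi+4\Phi\log\frac{320eN}{1+\Phi}.$$
Since $1+\Phi\le N$, both bounds are at most $30\,\Phi\log\frac{eN}{1+\Phi}$. ∎

## E PROOFS FOR THE STATEMENTS IN SECTION 4

### E.1 PROOF OF THEOREM 3

Write $\mathrm{KL}_m$, $\chi_m^2$ and $H_m^2$ for the divergences between $\mathbf P^{(m)}_{\rm sym}$ and $\bar p^{\otimes m}$. Eq. (10) gives $\mathrm{KL}_m\ge x_m/8$. If $m\le N/2$ or $x_m\le1/4$, then $\|mB/N\|\le1/2$, so Lemmas 1 and 5 give
$$\mathrm{KL}_m\le\log(1+\chi^2_m)\le3000\,x_m.\tag{17}$$
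This proves the KL statement. Since $H_m^2\le\min\{2,\mathrm{KL}_m\}$, it also proves the Hellinger upper bound.

For the lower bound, the inequality $\log y\le y-1$ implies
$$y^2\log y^2-y^2+1\le(y-1)^2(2y+1)\le2|y-1|\,|y^2-1|.$$
Take $y^2$ to be the likelihood ratio and apply Cauchy–Schwarz. This gives $\mathrm{KL}_m^2\le4H_m^2\chi_m^2$. There are three cases.

- If $x_m\le1/4$, Eq. (17) bounds $\chi_m^2$ by a universal multiple of $x_m$. Hence $H_m^2\ge cx_m$ for a universal $c>0$.
- If $x_2\le1/4<x_m$, let $m'$ be the largest index with $x_{m'}\le1/4$. Then $x_{m'}\ge\frac49x_{m'+1}\ge1/9$. Data processing gives $H_m^2\ge H_{m'}^2\ge c/9$.
- If $x_2>1/4$, then $\mathrm{KL}_2\ge1/32$, and $\chi_2^2\le1$ by Eq. (11). Hence $H_m^2\ge H_2^2\ge2^{-12}$. ∎

### E.2 PROOF OF COROLLARY 2

Append $N-L$ distributions equal to the point mass at $0$. Both priors are exchangeable, so their KL divergence equals that of their count vectors. Under $\mathbf P_{\rm sym}$, the counts of $1,\dots,K$ have the law of $(Y_1,\dots,Y_K)$, which has fixed finite support. Under $\mathbf P_{\rm iid}$, they are multinomial, and their probabilities converge pointwise to those of the product Poisson law. Thus $\Gamma$ converges to the divergence in the corollary as $N\to\infty$.

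Put $c=(p_i(0))_{i\le N}$, so that $c_i=1$ for $i>L$. Then
$$B-(A^\circ\oplus0)=\frac{cc^\top}{\mathbf 1^\top c}-\frac{\mathbf 1\mathbf 1^\top}N.$$
This tends to zero in Frobenius norm, because $\big|c/\sqrt{\mathbf 1^\top c}-\mathbf 1/\sqrt N\big|\to0$. The difference between the corresponding matrices $D$ therefore tends to zero in operator norm, and the difference between the matrices $M$ tends to zero in Frobenius norm.

The matrix $A^\circ$ is PSD, with nonnegative entries and row sums at most one. Hence $0\preceq A^\circ\preceq I$, and its matrix $M$ has norm less than one. By the Hoffman–Wielandt inequality, the eigenvalues of $M$ converge in $\ell^2$. It follows that $\Psi(B)\to\Psi(A^\circ)$, and passing to the limit in Theorem 2 completes the proof. ∎
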